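# ACCURACY OF SUBOPTIMAL STRATEGIES FOR SMOOTH STATIC TEAMS WITH BINDING CONSTRAINTS AND VANISHING CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static teams on compact domains are considered, with a utility and a positive density of class $\mathcal C^m$ and information vectors of dimension at most $d$. Gnecco, Sanguineti, and Gaggero proved that strategies with $k$ basis functions lose $O(k^{-1/2})$ in value if the utility is strongly concave in each decision, best responses are interior, and $m$ is large relative to $d$. For cosine, Gaussian, and logistic bases, the worst-case loss is shown to be of order $k^{-2(m-1)/d}$, up to logarithms, for every $m\ge2$. Interiority is not needed when decisions are scalar. For vector decisions, strategies that maximize a sum of $k$ Gaussians reach every smaller exponent without interiority. For scalar decisions, these strategies also allow strong concavity to be replaced by concavity. The optimal exponent among schemes described by $O(k\log k)$ bits is then $m/(d+1-2/m)$, and the transition between the two exponents is determined.

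**Key words.** team optimization, information structure, suboptimal solutions, variable-basis approximation, binding constraints, lower bounds

**AMS subject classifications.** 90B50, 90C15, 90C31, 91A35, 41A25

## 1. Introduction

In a team, several *decision makers (DMs)* maximize one expected utility, and each of them acts on private information about a random *state of the world*. The team is *static* if no decision alters what the other DMs observe. Optimal strategies can rarely be written down, so they are replaced by members of parametrized families. The question is how large a family must be for a prescribed loss in value.

Gnecco, Sanguineti, and Gaggero [6, Theorem 4.3] gave an answer for projected linear combinations of $k$ cosines, sigmoids, or Gaussians. They bounded the loss by $Ck^{-1/2}$ under three main requirements:

- The utility is strongly concave in each decision.
- All best responses are interior, so no constraint on the decisions ever binds.
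- The smoothness $m$ of the data exceeds $d/2+2$, where $d$ is the largest dimension of an information vector. For Gaussians, $m$ must be odd and exceed $d+1$.

Lipschitz optimal strategies were obtained in [5]. Under much weaker hypotheses, Saldi, Yüksel, and Linder [15] proved that quantized strategies are asymptotically optimal. We are not aware of a published improvement of the rate in [6], or of a lower bound in its setting.

This paper has three objectives: (i) to find the correct exponent for the families in [6], (ii) to allow binding constraints, and (iii) to determine what is lost when strong concavity degenerates. For $m\ge2$ we obtain a loss of order $k^{-\alpha}$ with the following exponents. A *score strategy* is one that maximizes a sum of $k$ Gaussians in the joint information–decision variable.

| Utility in each decision | Further restriction | Strategies | $\alpha$ |
|---|---|---|---|
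| strongly concave | scalar decisions or interior best responses | cosine, Gaussian, logistic, as in [6] | $2(m-1)/d$ |
| strongly concave | none | score | $2(m-1)/d$ |
| concave | scalar decisions | score | $m/(d+1-2/m)$ |
| arbitrary | decisions of dimension at most $l$ | score | $m/(d+l)$ |

The bounds for score strategies carry a factor $k^\eta$, with $\eta>0$ arbitrary. In the worst case, the first exponent is optimal for the families named, with unrestricted parameters. The second and third are optimal among all schemes described by $O(k\log k)$ bits. We do not claim that the fourth is optimal.

The third row is the central result. Without strong concavity, best responses can be discontinuous, so the implicit function argument of [6] is unavailable. We replace it by a covering theorem for near-optimal decisions. For scalar decisions, that theorem also gives the sharp dependence of the loss on the concavity constant.

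Section 2 states the problem and the assumptions. Section 3 describes the structure of best responses, and section 4 gives the upper and lower bounds. Section 5 applies them to a production problem. Section 6 discusses their scope, and section 7 contains all the proofs.

## 2. Problem formulation

We use the model of [6].

- There are $n$ DMs, and the state of the world is $x\in X\subset\mathbb R^{d_0}$.
- DM $i$ observes $y_i\in Y_i\subset\mathbb R^{d_i}$.
- Its decision is $a_i=s_i(y_i)\in A_i\subset\mathbb R^{l_i}$, where the *strategy* $s_i$ is measurable.
- The vector $(x,y_1,\dots,y_n)$ has density $\rho$, and the team utility is $u(x,y_1,\dots,y_n,a_1,\dots,a_n)$.

**Problem TO (team optimization).** *Maximize over all $n$-tuples of strategies*
$$v(s_1,\dots,s_n)\triangleq\mathbb E\{u(x,y_1,\dots,y_n,s_1(y_1),\dots,s_n(y_n))\}.$$

Let $v^\circ$ be the supremum, and let $d\triangleq\max_i d_i$. If DM $i$ is confined to a family $\mathcal F_i$, the *loss* is
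$$e(\mathcal F)\triangleq v^\circ-\sup\{v(s_1,\dots,s_n): s_i\in\mathcal F_i,\ i=1,\dots,n\}.$$

**Assumption A1.** The set $X$ is compact. The sets $Y_i$ and $A_i$ are compact and convex, with nonempty interiors. For an integer $m\ge2$, the functions $u$ and $\rho$ are of class $\mathcal C^m$ on neighborhoods of their domains, and $\rho>0$.

**Assumption A2($\tau$).** For the given $\tau\in[0,1]$ and each $i$, the function $u+\tau\|a_i\|^2$ is concave in $a_i\in A_i$ when its other arguments are fixed.

**Assumption A3 (for DM $i$).** For all strategies of the other DMs and all $y_i\in Y_i$, the expected utility conditional on $y_i$ has a maximizer in the interior of $A_i$.

In [6], A3 is imposed on every DM, $\tau$ is positive, and the sets $A_i$ are boxes.

Under A1, fix a $\mathcal C^m$ extension $W$ of $\rho u$ to the whole space, with all derivatives of order at most $m$ bounded by some $B$. Fix also a lower bound $\rho_0\in(0,1]$ for the marginal densities of the $y_i$. The *data* are $m$, $n$, $B$, $\rho_0$, and the sets $X,Y_i,A_i$. Positive constants $C,c$ may change from line to line. They depend only on the data, the chosen basis, and an exponent $\eta$ when one appears. Dependence on $\tau$ is always stated.

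## 3. Structure of the best responses

Fix the strategies $s_{-i}$ of all DMs except $i$. The *payoff* of DM $i$ is
$$M(y_i,a_i)\triangleq\int_{X\times\prod_{j\ne i}Y_j}W(x,y,a_i,s_{-i}(y_{-i}))\,dx\,dy_{-i},$$
and its *regret* is
$$r_M(y_i,a_i)\triangleq\max_{b\in A_i}M(y_i,b)-M(y_i,a_i).$$
Let $\mathcal M_i$ be the set of all such payoffs. Each $M\in\mathcal M_i$ satisfies $\|M\|_{\mathcal C^m(\mathbb R^{d_i+l_i})}\le C$, however irregular $s_{-i}$ is. Under A2($\tau$), the function $M(y_i,\cdot)+\kappa\|\cdot\|^2$ is concave on $A_i$ for every $y_i\in Y_i$, where $\kappa\triangleq\tau\rho_0$.

The first lemma reduces Problem TO to one DM at a time.

**LEMMA 3.1.** *Let A1 hold. Suppose that for every $i$ and every $M\in\mathcal M_i$, some $s\in\mathcal F_i$ satisfies $\int_{Y_i}r_M(y,s(y))\,dy\le\varepsilon_i$. Then $e(\mathcal F)\le\sum_i\varepsilon_i$.*

A best response generally has a kink where a constraint starts to bind. For scalar decisions it is nevertheless the projection of a smooth function, and the regret is quadratic in the error made before projecting. We write $\operatorname{Prj}_A$ for the Euclidean projection onto $A$.

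**THEOREM 3.2.** *Let A1 and A2($\tau$) hold with $\tau>0$. Suppose that $l_i=1$ or that A3 holds for DM $i$. For every $M\in\mathcal M_i$ there is $z:Y_i\to\mathbb R^{l_i}$ such that $\|z\|_{\mathcal W^{m-1,\infty}(\operatorname{int}Y_i)}\le C$ and*
$$r_M(y,\operatorname{Prj}_{A_i}\zeta)\le C\|\zeta-z(y)\|^2\qquad(y\in Y_i,\ \zeta\in\mathbb R^{l_i}).\tag{1}$$
*Here $C$ may depend on $\tau$.*

The next theorem is uniform in $\tau$ and includes $\tau=0$.

**THEOREM 3.3.** *Let A1 and A2($\tau$) hold, and let $l_i=1$. Let $\eta>0$, $0<h\le1/2$, and $\bar\kappa\triangleq\max\{\kappa,h^{m-2}\}$. For every $M\in\mathcal M_i$ there is a set $\Gamma\subset Y_i\times A_i$, covered by at most*
$$C\,h^{-d_i-\eta}\,\bar\kappa^{-1/m}$$
*cubes of side $h$, with the following properties.*

(a) *For every $y\in Y_i$ there is $a$ such that $(y,a)\in\Gamma$ and $r_M(y,a)\le Ch^m$.*

(b) *If $\kappa\ge h^{m-2}$, then $\Gamma$ contains the graph of the best response.*

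## 4. Accuracies of suboptimal strategies

We first take the three bases of [6].

- *Cosines:* $\prod_{r=1}^{d_i}\cos(\omega_ry_{i,r}+\vartheta_r)$. Here $\omega_r$ is a nonnegative integer multiple of $2\pi/L_r$, and the $L_r$ are the side lengths of a fixed open box $Y_i'\supset Y_i$.
- *Sigmoids:* $\sigma(\langle w,y_i\rangle+b)$. Here $\sigma$ is bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
- *Gaussians:* $\exp(-\|y_i-t\|^2/b)$ with $b>0$.

For each basis, $\mathcal S_i^{(k)}$ is the set of strategies $\operatorname{Prj}_{A_i}\circ g$ in which every component of $g$ is a linear combination of $k$ basis functions. When $A_i$ is a box, these are the families of [6].

Call $\sigma$ *regular* if it is $\mathcal C^\infty$ near a point at which neither $\sigma$ nor any of its derivatives vanishes. The logistic sigmoid $1/(1+e^{-t})$ is regular, because it is analytic and not a polynomial.

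**THEOREM 4.1.** *Let A1 and A2($\tau$) hold with $\tau>0$. Suppose that each DM has a scalar decision or satisfies A3. For cosines, Gaussians, and regular sigmoids, and for every $k\ge1$,*
$$e(\mathcal S^{(k)})\le Ck^{-2(m-1)/d}.$$
*For every sigmoid, $e(\mathcal S^{(k)})\le Ck^{-\min\{2(m-1),\,d+1\}/d}$. The constants may depend on $\tau$.*

Under the hypotheses of [6, Theorem 4.3], all these exponents exceed $1$. The rate $k^{-1/2}$ already holds for $m\ge1+d/4$.

To weaken the assumptions further, we change the way a decision is obtained from the basis functions. Let $\mathcal T_i^{(k)}$ be the set of *score strategies*
$$s(y)=\operatorname*{argmax}_{a\in A_i}\ \sum_{q=1}^kc_q\exp\bigl(-\|(y,a)-t_q\|^2/b_q\bigr),$$
where $c_q\in\mathbb R$, $t_q\in\mathbb R^{d_i+l_i}$, and $b_q>0$. Ties are broken lexicographically, so $s$ is measurable. Decision rules defined by an inner optimization have been studied, for example, in [4, 8].

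For a positive integer $j$, put
$$R_j(k,\tau)\triangleq\min\Bigl\{k^{-m/(d+j-2j/m)},\ \ \tau^{-1}\bigl(\tau^{j/m}k\bigr)^{-2(m-1)/d}\Bigr\},\tag{2}$$
where the second entry is $+\infty$ if $\tau=0$.

**THEOREM 4.2.** *Let A1 hold, and let $\eta>0$ and $k\ge2$.*

(i) *If A2($\tau$) holds with $\tau>0$, then $e(\mathcal T^{(k)})\le Ck^{\eta-2(m-1)/d}$, where $C$ may depend on $\tau$.*

(ii) *If all decisions are scalar and A2($\tau$) holds with $\tau\in[0,1]$, then*
$$e(\mathcal T^{(k)})\le Ck^\eta R_1(k,\tau),$$
*with $C$ independent of $\tau$. In particular, concavity alone gives the bound $Ck^{\eta-m/(d+1-2/m)}$.*

(iii) *With no further assumption, $e(\mathcal T^{(k)})\le Ck^{\eta-m/\max_i(d_i+l_i)}$.*

*Each bound also holds for subfamilies with at most $2^{Ck\log k}$ members, which depend only on the data, $\tau$, $\eta$, and $k$.*

The lower bounds are stated for one DM. They extend to larger teams by subtracting $\sum_{i>1}\|a_i\|^2$ from the utility.

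**THEOREM 4.3.** *Let $n=1$, $X=[0,1]$, $Y=[-2,2]^d$, and $A=[-2,2]^l$, and let $\rho$ be constant. There are $B,c>0$, depending only on $m,d,l$, such that the following statements hold for all $k\ge2$.*

(i) *Let $\tau\in[0,1]$, and let $\mathcal F$ be any family of at most $2^k$ strategies. Some utility satisfying A1 with bound $B$, A2($\tau$), and A3 has*
$$e(\mathcal F)\ge c\,R_{\min\{d,l\}}(k,\tau).$$

(ii) *For each of the cosine, Gaussian, and logistic bases, some utility satisfying A1 with bound $B$, A2($1$), and A3 has*
$$e(\mathcal S^{(k)})\ge c\,(k\log k)^{-2(m-1)/d}.$$

For scalar decisions, Theorems 4.2(ii) and 4.3(i) together determine the best worst-case loss of $k$-bit strategies. It is $R_1(k,\tau)\,k^{o(1)}$, uniformly in $\tau\in[0,1]$.

## 5. Application example: Production with limited capacities

In the firm studied in [6], division $i\in\{1,2\}$ sees $d_i$ price forecasts and produces a quantity $a_i\in[0,\bar a_i]$. With random prices $\xi_1,\xi_2$, the profit is
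$$\xi_1a_1+\xi_2a_2-\Phi(a_1,a_2).$$
The cost used in [6] is $\Phi=\frac12c_{11}a_1^2+c_{12}a_1a_2+\frac12c_{22}a_2^2$, with $c_{11},c_{22}>0$.

Assumption A3 excludes both shutdown and production at capacity. For example, it fails if $c_{12}\bar a_2$ exceeds every possible price $\xi_1$, since the best response to $s_2\equiv\bar a_2$ is then zero. The next proposition covers such cases and more general costs.

**PROPOSITION 5.1.** *Suppose that the production problem satisfies A1. The following statements hold for all positive capacities.*

(a) *If $\partial^2\Phi/\partial a_i^2>0$ on $A_1\times A_2$ for $i=1,2$, the bounds of Theorem 4.1 hold.*

(b) *If these derivatives are nonnegative, then $e(\mathcal T^{(k)})\le Ck^{\eta-m/(d+1-2/m)}$.*

(c) *For every $\Phi$ of class $\mathcal C^m$, $e(\mathcal T^{(k)})\le Ck^{\eta-m/(d+1)}$.*

Take three forecasts per division and $m=4$, the least smoothness allowed in [6] for $d=3$. The exponent $1/2$ obtained there becomes $2$ in case (a), for cosines, Gaussians, and regular sigmoids. Up to $\eta$, it becomes $8/7$ in case (b) and $1$ in case (c).

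## 6. Discussion

**6.1. The role of concavity.** A payoff with curvature $\tau$ and bounded $m$th derivatives can oscillate on the scale $\tau^{1/m}$. Its best response may therefore cross the decision interval about $\tau^{-1/m}$ times, and each crossing can carry independent fine detail. This is the mechanism behind Theorem 4.3(i). Theorem 3.3 shows that nothing substantially worse occurs for concave payoffs with scalar decisions. By (2), strong concavity improves the order only when $\tau>k^{-(m-2)/(d+1-2/m)}$.

**6.2. The curse of dimensionality.** By Theorem 4.3, a worst-case exponent independent of $d$ requires $m$ to grow linearly with $d$, for all the schemes covered by that theorem. For cosine, Gaussian, and logistic bases, the exact threshold for the rate $k^{-1/2}$ is $m\ge1+d/4$. We have not tracked the dependence of the constants on $d$.

**6.3. What remains open.** Consider vector decisions without strong concavity, or utilities that are not concave. For $l\le d$, our results only place the optimal exponent between $m/(d+l)$ and $m/(d+l-2l/m)$. We also do not know whether the projected families keep their rate for vector decisions with binding constraints. Theorem 4.3 does not cover score strategies whose parameters have unlimited precision.

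All the upper bounds are existence statements. Evaluating a score strategy requires a global maximization over $A_i$.

## 7. Proofs

In arguments about one DM, we write $Y,A,d,l$ for $Y_i,A_i,d_i,l_i$. A decision $a$ is *optimal at* $y$ if $r_M(y,a)=0$. If $\kappa>0$, the optimal decision $s^*(y)$ is unique, and
$$r_M(y,a)\ge\kappa\|a-s^*(y)\|^2.\tag{3}$$

**Proof of Lemma 3.1.** Start from any $n$-tuple and replace its strategies in turn, as is done with exact best responses in [6]. At step $i$, let $M$ be the payoff generated by the current strategies of the other DMs. By Fubini's theorem, $v=\int_{Y_i}M(y,s_i(y))\,dy$. Replacing $s_i$ by the member of $\mathcal F_i$ supplied for $M$ therefore lowers $v$ by at most $\varepsilon_i$. Now take the supremum over the initial $n$-tuple. $\square$

**Proof of Theorem 3.2.** Under A3, take $z=s^*$. Then $\nabla_aM(y,z(y))=0$, and the Hessian in $a$ is at most $-2\kappa I$. As in [6], the implicit function theorem and repeated differentiation bound the derivatives of $z$ up to order $m-1$. Taylor's formula gives $r_M(y,a)\le C\|a-z(y)\|^2$. Since the projection is nonexpansive, (1) follows.

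Now let $A=[a^-,a^+]$. We use a smoothed form of Robinson's normal map [14]. Put $F=\partial_aM$, so that $\partial_aF\le-2\kappa$ on $Y\times A$.

If $m\ge3$, there is $\delta>0$, depending only on the data and $\kappa$, such that $\partial_aF\le-\kappa$ on $Y\times[a^--\delta,a^++\delta]$. Choose a smooth $\psi:\mathbb R\to[a^--\delta,a^++\delta]$ with bounded derivatives, with $0\le\psi'\le1$, and with $\psi(a)=a$ on $A$. If $m=2$, take $\psi=\operatorname{Prj}_A$. In both cases define
$$\widetilde F(y,a)=F(y,\psi(a))+\psi(a)-a.$$

This function is Lipschitz, and its slope in $a$ is at most $-\kappa$. It thus has a unique zero $z(y)$, which is bounded and Lipschitz in $y$. For $m\ge3$, implicit differentiation bounds the higher derivatives of $z$ up to order $m-1$.

On $Y\times A$ we have $\widetilde F=F$. Hence $F(y,a)$ has the sign of $z(y)-a$, and $|F(y,a)|\le C|a-z(y)|$. In particular, $s^*=\operatorname{Prj}_Az$. If $\operatorname{Prj}_A\zeta\ne s^*(y)$, the interval between these two points is contained in the interval between $\zeta$ and $z(y)$. Integrating $F(y,\cdot)$ over it gives (1). $\square$

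The next proof uses a bound on neighborhoods of algebraic sets [18], [2, Theorem 1.1]. For a nonzero polynomial of degree less than $m$, the points of $[0,1]^d$ within distance $t$ of its zero set have volume at most $C(d,m)\,t$. This has the following consequence.

**(Z)** There is $C_0=C_0(d,m)\ge1$ such that, when a cube is divided into $L^d$ equal closed cubes, such a zero set meets at most $C_0L^{d-1}$ of them.

**Proof of Theorem 3.3.** For a closed cube $S\subset\mathbb R^d$, let $I(S)$ be the compact set of decisions that are optimal at some point of $S\cap Y$. This set is an interval or is empty. Indeed, let $b<a<b'$, with $b$ optimal at $y$ and $b'$ optimal at $y'$. Concavity gives $\partial_aM(y,a)\le0\le\partial_aM(y',a)$. Hence $a$ is optimal at some point of the segment from $y$ to $y'$.

Put $\lambda=\bar\kappa^{1/m}\in[h,1]$. Fix an integer $L\ge2$ with $C_0\le L^\eta$. Let $p$ be the largest integer with $hL^p\le\lambda$, so that $p\le C\log(1/h)$.

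For $0\le q\le p$, the cubes of *level* $q$ are the closed cells of the lattice $hL^q\mathbb Z^d$. A cube of positive level has $L^d$ children. The letter $Q$ always denotes a cube of level $0$.

A *band* of a cube $S$ of positive level is a nonempty interval
$$H=\bigcap_{S'\in\mathcal P}I(S'),$$
where $\mathcal P$ is a set of more than $C_0L^{d-1}$ children of $S$. Each $S$ has at most $2^{L^d}$ bands. Steps 1–3 treat decisions that lie in a band. Step 4 shows that every other decision is optimal on few cubes.

*Step 1. Payoffs within a band are close.* Let $S$ have side $\nu$ and center $y_S$. Let $S^*$ be the concentric cube of side $(2d+1)\nu$. For $a,b\in H$, put $g=M(\cdot,a)-M(\cdot,b)$. We claim that
$$\|\nabla g\|\le C\nu^{m-1},\qquad\|\nabla^2g\|\le C\nu^{m-2}\qquad\text{on }S^*.\tag{4}$$
This is a Remez-type estimate in the manner of Yomdin [19].

Both $a$ and $b$ are optimal somewhere in each $S'\in\mathcal P$, so $g$ has a zero in each such $S'$. Rescale $S$ to the unit cube, and let $\pi$ be the Taylor polynomial of $g$ of degree $m-1$ at the center. In the rescaled variables, $\|g-\pi\|_{\mathcal C^2(S^*)}\le C\nu^m$. Hence
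$$\max_{S'\in\mathcal P}\min_{S'}|\pi|\le C\nu^m.$$

As a function of $\pi$, the left side is continuous and positively homogeneous. By (Z), it is positive for $\pi\ne0$. By compactness it dominates a constant multiple of $\|\pi\|_{\mathcal C^2(S^*)}$, uniformly over the finitely many choices of $\mathcal P$. Scaling back proves (4).

*Step 2. The oscillations are small on average.* For $Q\subset S$, define
$$o(Q,H)=\sup\{|M(y,a)-M(y,b)|:\ y\in Q,\ a,b\in I(Q)\cap H\},$$
with the value $0$ if $I(Q)\cap H$ is empty. We claim that
$$\sum_{Q\subset S}o(Q,H)\le C(\nu/h)^d\,h^2\nu^{m-2}.\tag{5}$$

Fix $a_0\in H$. By (4), for a suitable $C_1$ the functions
$$F_a(y)=M(y,a)-M(y,a_0)+C_1\nu^{m-2}\|y-y_S\|^2,\qquad a\in H,$$
are convex and $C\nu^{m-1}$-Lipschitz on $S^*$. The same is true of $U=\max_{a\in H}F_a$. Let $y_Q$ be the center of $Q$, let $e_1,\dots,e_d$ be the coordinate vectors, and put
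$$\Delta_Q=\sum_{r=1}^d\bigl[U(y_Q+dh\,e_r)+U(y_Q-dh\,e_r)-2U(y_Q)\bigr].$$

Let $\ell$ be an affine function supporting $U$ at $y_Q$. Then $0\le U-\ell\le\Delta_Q$ at the points $y_Q\pm dh\,e_r$. By convexity, the same holds on their convex hull, which contains $2Q\triangleq y_Q+[-h,h]^d$.

Let $a\in H$ be optimal at $y_1\in Q\cap Y$. Then $F_a-\ell\le\Delta_Q$ on $2Q$, and $F_a(y_1)=U(y_1)\ge\ell(y_1)$. For $y\in Q$, the point $y'=y_1+(y_1-y)/2$ lies in $2Q$, and $y_1=\frac23y'+\frac13y$. Convexity now gives $(F_a-\ell)(y)\ge-2\Delta_Q$. Therefore $o(Q,H)\le3\Delta_Q$.

Along a row of cubes parallel to $e_r$, the $r$th terms of $\Delta_Q$ telescope to at most $2d$ first differences, each of size at most $Ch\nu^{m-1}$. There are $(\nu/h)^{d-1}$ rows in each direction. This proves (5).

*Step 3. Covering a band.* Let $Q\subset S\cap Y$, and suppose that $I=I(Q)\cap H$ is nonempty. Write $o=o(Q,H)$. We put into $\Gamma$ a subset of $Q\times I$ that is covered by at most
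$$C\log(1/h)\Bigl(1+\sqrt{o/(\bar\kappa h^2)}\Bigr)\tag{6}$$
cubes of side $h$.

Suppose first that $\kappa\ge h^{m-2}$. Comparing the midpoint of $I$ with its endpoints gives $\kappa|I|^2/4\le o$. We may thus put all of $Q\times I$ into $\Gamma$.

Suppose next that $\kappa<h^{m-2}$, so that $\bar\kappa h^2=h^m$. Let $\phi(a)$ be the mean of $M(y,a)$ over $y\in Q$. This function is concave, and its oscillation on $I$ is at most $o$. We use the classical square-root count for polygonal approximation of convex arcs (cf. [3]).

Put into $\Gamma$ the product of $Q$ with the points of $I$ within distance $h$ of an endpoint. The rest of $I$ is a union of $O(\log(1/h))$ intervals $J$ with $|J|\le\operatorname{dist}(J,\partial I)$. On each $J$, concavity gives $|\phi'|\le o/|J|$.

Let $q=1+\lfloor\sqrt{o/h^m}\rfloor$. Divide $J$ into at most $2q$ pieces of length at most $|J|/q$, on each of which $\phi'$ varies by at most $2o/(q|J|)$. On each piece, $\phi$ exceeds its chord by at most $2o/q^2\le2h^m$. Put $Q\times\{b\}$ into $\Gamma$ for every endpoint $b$ of a piece. This respects (6).

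Let $a=tb+(1-t)b'$ lie in a piece $[b,b']$, and put
$$G(y)=M(y,a)-tM(y,b)-(1-t)M(y,b').$$
On $Q$, this function is nonnegative and has mean at most $2h^m$. It is also within $Ch^m$ of a polynomial of degree less than $m$. On such polynomials, the mean absolute value over a cube and the supremum norm are equivalent. Hence $G\le Ch^m$ on $Q$. Consequently, if $a$ is optimal at $y\in Q$, one of $b,b'$ has regret at most $Ch^m$ at $y$.

We now sum (6). By (5), the Cauchy–Schwarz inequality, and $\nu\le\lambda\le1$, the sum over $Q\subset S$ is at most
$$C\log(1/h)\,(\nu/h)^d\Bigl(1+\sqrt{\nu^{m-2}/\lambda^m}\Bigr)\le C\log(1/h)\,(\nu/h)^d\lambda^{-1}.$$
At each level, $O(\nu^{-d})$ cubes $S$ meet $Y$. All bands of all levels therefore require at most $Ch^{-d}\lambda^{-1}\log^2(1/h)$ cubes.

*Step 4. The remaining decisions.* Let $T_Q$ be the set of $a\in I(Q)$ that lie in no band of any ancestor of $Q$. Put $(Q\cap Y)\times T_Q$ into $\Gamma$.

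Fix $a\in A$. If $a\in T_Q$, every ancestor of $Q$ has at most $C_0L^{d-1}$ children $S'$ with $a\in I(S')$, and the child containing $Q$ is one of them. Counting down from level $p$, we obtain
$$\#\{Q:a\in T_Q\}\le C(hL^p)^{-d}(C_0L^{d-1})^p\le Ch^{1-d-\eta}\lambda^{-1}.$$
Here we used $hL^p>\lambda/L$ and $C_0^p\le h^{-\eta}$. Integration over $a$ gives $\sum_Q|T_Q|\le Ch^{1-d-\eta}\lambda^{-1}$.

Each $T_Q$ is a union of at most $1+p2^{L^d}$ intervals. It is thus covered by $|T_Q|/h+C\log(1/h)$ intervals of length $h$. This step therefore requires at most $Ch^{-d-\eta}\lambda^{-1}$ cubes.

Finally, $O(h^{1-d})$ cubes $Q$ meet the boundary of the convex body $Y$. For each of them, put $(Q\cap Y)\times A$ into $\Gamma$. This costs $O(h^{-d})$ cubes.

Every optimal pair $(y,a)$ has now been treated. Either it belongs to $\Gamma$, or $\kappa<h^{m-2}$ and Step 3 has supplied a substitute with regret at most $Ch^m$. This proves (a) and (b). $\square$

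**Proof of Theorem 4.1.** Let $f$ be a component of the function $z$ in Theorem 3.2. By Stein's extension theorem [16, Chapter VI] and a cutoff, we may assume that $f$ has compact support in $Y'$ and that $\|f\|_{\mathcal W^{m-1,\infty}(\mathbb R^d)}\le C$. By (1) and Lemma 3.1, it suffices to bound the squared $\mathcal L_2(Y)$ error of a $k$-term approximation of $f$. Let $q$ be the largest integer with $(2q-1)^d\le k$.

*Cosines.* Truncate the Fourier series of $f$ on $Y'$ to indices of modulus less than $q$ in each coordinate. This uses $(2q-1)^d$ basis functions. By Parseval's identity, the error is at most $Cq^{1-m}$.

*Regular sigmoids and Gaussians.* We follow Mhaskar [12]. By Jackson's theorem, $f$ is uniformly within $Cq^{1-m}$ on $Y$ of a polynomial of degree less than $q$ in each variable. At the point $b$ given by regularity,
$$\partial_w^\beta\,\sigma(\langle w,y\rangle+b)\big|_{w=0}=\sigma^{(|\beta|)}(b)\,y^\beta.$$
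Replace these derivatives by finite differences on $t\{0,\dots,q-1\}^d$ and let $t\to0$. This shows that the polynomial is a uniform limit on $Y$ of sums of $q^d$ sigmoids.

For Gaussians, apply Jackson's theorem to $f(y)e^{\|y\|^2}$. Then take the same differences in $w$ of
$$e^{2\langle w,y\rangle}e^{-\|y\|^2}=e^{\|w\|^2}e^{-\|y-w\|^2}.$$

*Arbitrary sigmoids.* On a ball, sums of $k$ Heaviside ridge functions approximate $f$ in $\mathcal L_2$ within $Ck^{-r/d}\|f\|_{\mathcal W^{r,2}}$ whenever $0<r\le(d+1)/2$; see [13] and [10, section 1]. Take $r=\min\{m-1,(d+1)/2\}$. As $K\to\infty$, the function $\sigma(Kt)$ converges boundedly to the Heaviside function for $t\ne0$. The same error bound therefore holds for $\sigma$. $\square$

The next lemma converts a cover into a score strategy. It uses Gaussian quasi-interpolation, as developed by Maz'ya and Schmidt [11]. We arrange for nonnegative coefficients, so that deleting terms can only lower the score.

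**LEMMA 7.1.** *Let $M\in\mathcal M_i$, $D=d+l$, and $0<h\le h_0$, where $h_0$ is sufficiently small in terms of the data. Let $\Gamma\subset Y\times A$ be covered by $N$ cubes of side $h$ and have property* (a) *of Theorem 3.3. Then some score strategy $s$ with at most $CN\log^{2D}(1/h)$ terms satisfies $r_M(y,s(y))\le Ch^m$ on $Y$.*

*If, in addition, A2($\tau$) holds, $\kappa\ge h^{m-2}$, and $\Gamma$ contains the graph of $s^*$, the regret bound can be improved to $Ch^{2m-2}/\kappa$. In both cases, each term is drawn from a list of at most $h^{-C}$ functions that does not depend on $M$.*

*Proof. Step 1. A smooth density.* Let $f=M+C$, with $C$ chosen so that $f\ge1$. For $\xi\in\mathbb R^D$, let $\gamma(\xi)=(\pi h^2)^{-D/2}e^{-\|\xi\|^2/h^2}$. Let $\mathsf G$ be convolution with $\gamma$, and put
$$\varphi=\sum_{q=0}^{m-1}(\mathrm{Id}-\mathsf G)^qf,\qquad\text{so that}\qquad\mathsf G\varphi=f-(\mathrm{Id}-\mathsf G)^mf.$$
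The operator $\mathrm{Id}-\mathsf G$ commutes with derivatives, and $\|(\mathrm{Id}-\mathsf G)g\|_\infty\le\min\{2\|g\|_\infty,\,Ch\|\nabla g\|_\infty\}$. Hence $\|\varphi\|_{\mathcal C^m}\le C$, $\varphi\ge1-Ch\ge0$, and
$$\|\partial^\beta(\mathsf G\varphi-f)\|_\infty\le Ch^{m-|\beta|}\qquad(|\beta|\le1).\tag{7}$$

*Step 2. Discretization.* Put $\Lambda=\log(1/h)$ and $\delta=h/\Lambda$, and define
$$g_0(\xi)=\delta^D\sum_{t\in\delta\mathbb Z^D}\varphi(t)\gamma(\xi-t).$$
Then $\partial^\beta g_0(\xi)$ is a Riemann sum for the integral $\partial^\beta\mathsf G\varphi(\xi)$. Expand $\varphi$ at $\xi$ to degree $m-1$. The remainder contributes $O(h^{m-|\beta|})$ to both the sum and the integral.

For the polynomial part, Poisson summation expresses the difference through the Fourier transform at the points $2\pi n/\delta$, with $n\in\mathbb Z^D\setminus\{0\}$. These values are bounded by $Ch^{-1}(\Lambda\|n\|)^me^{-\pi^2\Lambda^2\|n\|^2}$, so their sum is smaller than every power of $h$. Thus (7) also holds with $g_0$ in place of $\mathsf G\varphi$.

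*Step 3. Deletion and rounding.* Keep only the centers $t$ within distance $h\Lambda$ of $\Gamma$. There are at most $CN\Lambda^{2D}$ of them. The deleted terms are nonnegative. On $\Gamma$, their sum and its gradient are $O(h^{-1}e^{-\Lambda^2/2})$.

The retained centers belong to a fixed set of $O((\Lambda/h)^D)$ lattice points, and the coefficients of the functions $e^{-\|\xi-t\|^2/h^2}$ are bounded. Round these coefficients to multiples of $h^{D+m+1}$. This changes the sum by $O(h^m)$ and its gradient by $O(h^{m-1})$. It also gives the required list of terms.

The resulting sum $g$ satisfies
$$g\le f+C_2h^m\ \text{ everywhere},\qquad|g-f|+h\|\nabla(g-f)\|\le C_2h^m\ \text{ on }\Gamma,\tag{8}$$
where $C_2$ does not depend on $\Gamma$.

*Step 4. Regret.* Let $s(y)$ maximize $g(y,\cdot)$ over $A$. For every $(y,a)\in\Gamma$, (8) gives $f(y,s(y))\ge f(y,a)-2C_2h^m$. This proves the first bound.

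For the second, repeat the construction with the tube
$$\{(y,a)\in Y\times A:\ \|a-s^*(y)\|\le\sqrt{2C_2}\,h\}$$
in place of $\Gamma$. The tube is covered by $CN$ cubes. The regret $r$ of $s(y)$ is at most $2C_2h^m\le2C_2\kappa h^2$. By (3), the segment from $s^*(y)$ to $s(y)$ therefore lies in the tube. Since $g(y,s(y))\ge g(y,s^*(y))$, (8) and (3) give
$$r\le(g-f)(y,s(y))-(g-f)(y,s^*(y))\le C_2h^{m-1}\sqrt{r/\kappa}.$$
Hence $r\le C_2^2h^{2m-2}/\kappa$. $\square$

For the remaining proofs, let $0<h\le1$ and define
$$\bar\tau=\max\{\tau,h^{m-2}\},\qquad N_j(h)=h^{-d}\bar\tau^{-j/m},\qquad E(h)=h^{2m-2}/\bar\tau.$$
The function $N_j$ decreases continuously from $\infty$ to $1$. The two entries in (2) coincide at $\tau=k^{-(m-2)/(d+j-2j/m)}$, and the second decreases with $\tau$. Solving on each side of this threshold shows that
$$N_j(h)=k\quad\Longrightarrow\quad E(h)=R_j(k,\tau).\tag{9}$$

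**Proof of Theorem 4.2.** We may assume that $\eta<1$. We may also assume that $k$ exceeds a constant independent of $\tau$, because every $n$-tuple has bounded loss and $R_1(k,\tau)\ge k^{-2m}$. Put $\eta'=\eta/(2m)$ and $k'=k^{1-\eta'}$. By Lemma 3.1, it suffices to bound the regret for each payoff $M$.

(ii) Choose $h$ with $N_1(h)=k'$. Then $1/k\le h\le(k')^{-1/(d+1)}$. Apply Theorem 3.3 with exponent $\eta'/2$, and then Lemma 7.1. Since $\bar\kappa\ge\rho_0\bar\tau$, the number of terms is at most
$$Ck'k^{\eta'/2}(\log k)^{2d+2}\le k.$$
The regret is at most
$$Ch^{2m-2}/\bar\kappa\le CE(h)=CR_1(k',\tau)\le Ck^\eta R_1(k,\tau).$$

(i) Adding the first-order optimality inequalities at $y$ and $y'$ gives
$$2\kappa\|s^*(y)-s^*(y')\|\le C\|y-y'\|.$$
The graph of $s^*$ is thus covered by $Ch^{-d}$ cubes, where $C$ now depends on $\tau$. Apply Lemma 7.1 to this graph, with $h^{-d}=k'$. For $k$ large in terms of $\tau$, there are at most $k$ terms, and the regret is at most $Ch^{2m-2}/\kappa$. If $\kappa<h^{m-2}$, this already follows from the first bound of the lemma. Smaller values of $k$ are absorbed in the constant.

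(iii) Apply Lemma 7.1 to $\Gamma=Y_i\times A_i$, with $h^{-\max_i(d_i+l_i)}=k'$.

In every case $h\ge1/k$. The lists in Lemma 7.1 therefore generate at most $2^{Ck\log k}$ strategies. $\square$

**Proof of Theorem 4.3.** We use the standard method of independent sign perturbations, placing them along the graph of a rapidly oscillating strategy.

*Step 1. Test points.* Let $j=\min\{d,l\}$ and $h=1/N$, where $N$ is a power of $2$. Let $K$ be the power of $2$ with $K\le\bar\tau^{-1/m}<2K$. Then $1\le K\le N$. Fix a smooth $1$-periodic function $\chi$ with $|\chi|\le1$ and $\chi(t)=t$ for $|t|\le1/4$. Put
$$s^0(y)=(\chi(Ky_1),\dots,\chi(Ky_j),0,\dots,0).$$

The *test points* $y^1,\dots,y^P$ are all points with coordinates $qh+q'h/K$, where the integers $q,q'$ may vary with the coordinate and satisfy the following conditions:

- In every coordinate, $0\le q<N$.
- In the first $j$ coordinates, the fractional part of $Kqh$ is at most $1/16$, and $0\le q'\le K/16$.
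- In the other coordinates, $q'=0$.

Counting gives $16^{-2j}N^dK^j\le P\le N^dK^j$.

Let $\hat y^\nu$ be obtained from $y^\nu$ by setting every $q'$ to zero, and put $z^\nu=(\hat y^\nu,s^0(y^\nu))$. Each of the first $j$ coordinates of $s^0(y^\nu)$ equals the fractional part of $Kqh$ plus $q'h$. Hence the $z^\nu$ are distinct points of $h\mathbb Z^{d+l}$.

Let $\Xi=[-h/(8K),h/(8K)]^j\times[-h/8,h/8]^{d-j}$. The boxes $y^\nu+\Xi$ are disjoint subsets of $Y$, and their total volume is at least $c$. For $y\in y^\nu+\Xi$,
$$\|y-\hat y^\nu\|_\infty\le h/4,\qquad\|s^0(y)-s^0(y^\nu)\|_\infty\le h/8.\tag{10}$$

*Step 2. Utilities.* Fix a smooth function $\Psi(y,a)$ that is supported in $(-1/2,1/2)^{d+l}$ and equals the first coordinate of $a$ on $[-1/4,1/4]^{d+l}$. For $\epsilon\in\{\pm1\}^P$, put
$$u_\epsilon(y,a)=-2\bar\tau\|a-s^0(y)\|^2+c_0h^m\sum_{\nu=1}^P\epsilon_\nu\Psi\Bigl(\frac{(y,a)-z^\nu}{h}\Bigr),$$
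where $c_0>0$ is small. The summands have disjoint supports, and $\bar\tau K^m\le1$. Thus A1 holds with $B$ depending only on $m,d,l$.

The Hessian in $a$ is at most $(-4\bar\tau+Cc_0h^{m-2})I\le-2\bar\tau I$, so A2($\tau$) holds. The first-order optimality inequality places the maximizer within $Cc_0h^{m-1}/\bar\tau\le1/2$ of $s^0(y)$, so A3 holds.

Let $y\in y^\nu+\Xi$ and $\delta=c_0h^{m-1}/(4\bar\tau)\le h/8$. By (10), the decision $s^0(y)+\epsilon_\nu\delta e_1$ is stationary, and hence optimal. By strong concavity, every $a$ with $\epsilon_\nu\langle a-s^0(y),e_1\rangle\le0$ loses at least $\bar\tau\delta^2=cE(h)$ in utility.

*Step 3. Counting signs.* For a strategy $s$ and $\xi\in\Xi$, let $\pi(s,\xi)\in\{\pm1\}^P$ list the signs of the first coordinate of $s-s^0$ at the points $y^\nu+\xi$. Zero is counted as positive. By Step 2, the loss of $s$ for $u_\epsilon$ is at least
$$cE(h)\int_\Xi\operatorname{dist}_H(\pi(s,\xi),\epsilon)\,d\xi,\tag{11}$$
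where $\operatorname{dist}_H$ is the Hamming distance.

Suppose that $P\ge16$ and that, for each $\xi$, a family $\mathcal F$ produces at most $e^{P/16}$ patterns $\pi(s,\xi)$. Fix $\xi$, and let $\epsilon$ be uniformly distributed. By Hoeffding's inequality, the probability that $\epsilon$ is within distance $P/4$ of one of the patterns is at most $e^{P/16}e^{-P/8}<1/2$.

For any assignment $\epsilon\mapsto s_\epsilon\in\mathcal F$, the mean of (11) is therefore at least $cE(h)|\Xi|P/8\ge cE(h)$. Consequently,
$$e(\mathcal F)\ge cE(h)\quad\text{for some }u_\epsilon.\tag{12}$$

*Step 4. Proof of* (i). Let $N_j(h_k)=k$. Choose a power $h$ of $1/2$ in $(c_1h_k/2,c_1h_k]$. If $c_1$ is small, then
$$P\ge cN_j(h)\ge c\,c_1^{-d}k\ge16k.$$
Thus (12) applies to every family of at most $2^k$ strategies. Since $E(h)\ge(c_1/2)^{2m-2}E(h_k)$, the claim follows from (9).

*Step 5. Proof of* (ii). Take $\tau=1$, so that $K=1$. We linearize the units on a lattice, as in [1, 9]. For fixed $\xi$, the points $y^\nu+\xi$ have the form $\xi+hq$, with $q\in\{0,\dots,N-1\}^d$. After a change of parameters, one term of the Gaussian, logistic, or cosine expansion has there the form
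$$c\,\beta^{\|q\|^2}\prod_r\alpha_r^{q_r},\qquad\frac{c}{1+\beta\prod_r\alpha_r^{q_r}},\qquad c\prod_r\operatorname{Re}(\beta_r\alpha_r^{q_r}),$$
respectively. The parameters $\alpha_r,\beta$ are positive in the first two expressions, and $\alpha_r,\beta_r$ are complex in the third.

Projection onto $[-2,2]$ does not affect comparison with a coordinate of $s^0$, which lies in $[-1,1]$. After positive denominators are cleared, each entry of $\pi(s,\xi)$ is thus determined by the sign of a polynomial. These polynomials have degree at most $CkN^2$ in at most $(4d+1)k$ real variables.

Warren's theorem [17], in the form given in [7], states that $P\ge V$ polynomials of degree at most $\Delta$ in $V$ variables have at most $(8e\Delta P/V)^V$ sign vectors, zero signs included. The logarithm of the number of patterns is therefore at most $Ck\log(kN)$.

Since $P\ge cN^d$, this is at most $P/16$ for some $N$ with $N^d$ of order $k\log k$. Now (12), with $E(h)=N^{-2(m-1)}$, proves (ii). $\square$

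**Proof of Proposition 5.1.** Both decisions are scalar. In case (a), compactness gives A2($\tau$) for some $\tau>0$, and Theorem 4.1 applies. Cases (b) and (c) follow from Theorem 4.2(ii) and (iii). $\square$
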